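# Nesterov's ODE Is Optimal among H-Kernel Models Only in Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang bound the worst-case performance of the dynamics $\dot X(t)=-\int_0^tH(t,\tau)\nabla f(X(\tau))\,d\tau$ on convex functions on $\mathbb R^d$ by certificates that do not involve $d$. We ask which kernel $H$ is best, and whether the answer depends on $d$. Under the normalization $|H|\le1$, the best guarantee at time $T$ is $c_d\|x_0-x^*\|^2/T^2$ for some constant $c_d$, while Nesterov's ODE has the exact constant $2$ in every dimension. We prove that
$$2-\frac{8}{d+2}\le c_d<2\qquad\text{for every }d.$$
Thus Nesterov's ODE is exactly optimal when the dimension is unrestricted, but it is optimal in no fixed dimension. The improvement survives discretization: in every fixed dimension, fixed-step methods can beat the optimized gradient method by a constant factor.

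## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a continuously differentiable convex function with a minimizer $x^*$. Many first-order methods for the problem
$$\min_{x\in\mathbb R^d}f(x)\tag{1}$$
have continuous-time models of the form
$$\dot X(t)=-\int_0^tH(t,\tau)\nabla f(X(\tau))\,d\tau,\qquad X(0)=x_0,\tag{2}$$
where the *H-kernel* $H$ is chosen in advance [9]. The best-known example is $H(t,\tau)=\tau^3/t^3$, which gives the model of Nesterov's accelerated gradient method (AGM) found by Su *et al.* [14]:
$$\ddot X+\frac3t\dot X+\nabla f(X)=0.\tag{AGM ODE}$$
Kim and Yang [8] wrote the worst-case analysis of (2) as a performance estimation problem (PEP) on $\mathbb R^d$, and bounded its value by checking that an associated kernel is positive semidefinite. For AGM ODE this gives $f(X(T))-f(x^*)\le2\|x_0-x^*\|^2/T^2$, and they showed that no other choice of their multipliers does better.

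In this paper, we optimize over $H$ itself and keep track of $d$. A discrete PEP involves finitely many vectors, so its value is constant once $d$ is large enough. A trajectory of (2) has a continuum of gradients, and no dimension is automatically large enough. We show that this affects which model is best. Among kernels with $|H|\le1$, none improves the constant $2$ by more than $8/(d+2)$ (Theorem 1). However, for every $d$, an arbitrarily small perturbation of AGM ODE improves it strictly (Theorem 2). This happens even though the worst case of AGM ODE is already one-dimensional. The gain comes from a quadratic inequality that holds for trajectories in $\mathbb R^d$ and fails for the covariance of Brownian motion.

In discrete time, the optimized gradient method (OGM) [7] has worst-case error $(1+o(1))L\|x_0-x^*\|^2/N^2$ after $N$ steps on $L$-smooth convex functions, in every dimension. It is exactly optimal when $d\ge N+1$ [2]. We prove that for every fixed $d$, its leading constant can be lowered by methods whose coefficients are all fixed in advance (Theorem 3).

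### 1.1 Related work

**Lower bounds for continuous-time models.** A flow can be sped up by changing its clock, so any lower bound needs a normalization. Muehlebach and Jordan [10] and Ushiyama *et al.* [16] normalize through the linearized dynamics and compare orders of convergence. We instead bound the kernel and study the exact constant at a finite time. The hard function in Theorem 1 adapts the maximum-of-coordinates construction of Nemirovsky and Yudin [12], with unequal weights in the spirit of Drori [2].

**Optimal fixed-step methods.** The PEP is due to Drori and Teboulle [3], and Taylor *et al.* [15] made it exact in sufficiently large dimension. The optimality of OGM [2], and the recent optimality and uniqueness theorems of Grimmer *et al.* [4], require $d$ to grow with $N$. For fixed $d$, adaptive cutting-plane methods converge linearly [12]. Fixed-step methods cannot, because one-dimensional quadratics already force an error of $L\|x_0-x^*\|^2/(2(2N+1)^2)$ [11]; see also [1]. Their best leading constant therefore lies in $[1/8,1]$. To our knowledge, the value $1$ had not been excluded for any $d$.

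**The role of the dimension.** Kharitenko [6] found scalar Lur'e systems that are stable although the dimension-free O'Shea–Zames–Falb test fails. This is the closest precedent we know for using quadratic inequalities that hold only in low dimension. In the other direction, Pokutta and Stellato [13] showed that the worst-case linear rate of Nesterov's strongly convex method is attained in finite dimension.

## 2 Preliminaries and notations

**Kernels and their values.** A *kernel* on $[0,T]$ is a bounded continuous function on $\{(t,\tau):0\le\tau\le t\le T,\ t>0\}$. Following [8], its value in dimension $d$ is
$$\mathrm{val}_d(H)=\sup\frac{f(X(T))-f(x^*)}{\|x_0-x^*\|^2}.\tag{Exact PEP}$$
The supremum is over convex $f\in C^1(\mathbb R^d)$, minimizers $x^*$, points $x_0\ne x^*$, and solutions $X$ of (2) on $[0,T]$.

**Normalization.** We define
$$c_d=\inf\{T^2\,\mathrm{val}_d(H):H\text{ is a kernel on }[0,T]\text{ with }|H|\le1\}.$$
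The bound $|H|\le1$ holds for the damped models $\ddot X+\beta(t)\dot X+\nabla f(X)=0$ with $\beta\ge0$, whose kernels are $\exp(-\int_\tau^t\beta)$. It also allows arbitrary memory and negative weights.

**Proposition 1.** *The following properties hold for every $d$.*

(a) *If $\sigma\in C^1([0,T])$ satisfies $\sigma(0)=0$ and $\dot\sigma>0$, then the kernel on $[0,\sigma(T)]$ given by $\tilde H(\sigma(t),\sigma(\tau))=H(t,\tau)/(\dot\sigma(t)\dot\sigma(\tau))$ has the same value as $H$.*

(b) *For $\lambda>0$, we have $\mathrm{val}_d(\lambda H)=\mathrm{val}_d(H)/\lambda$. Consequently, $c_d$ does not depend on $T$.*

(c) *The kernel of AGM ODE has value $2/T^2$.*

*Proof.* Part (a) is a change of variables. For (b), replace $f$ by $\lambda f$, and then apply (a) with $\sigma$ linear. The upper bound in (c) is the guarantee of [14, 8] quoted above. For the lower bound, smooth the function $4|x_1|/T^2$ near $x_1=0$ and start at the first unit vector. Then $X_1(t)=1-t^2/(2T^2)$, and the final error tends to $2/T^2$ as the smoothing vanishes. $\square$

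## 3 Optimality of AGM ODE in unbounded dimension

A coordinate that has felt no force so far can move only $O(h^2)$ in time $h$. We use this to build a function that reveals one coordinate in each of $d$ time intervals.

**Theorem 1.** *If $|H|\le1$, then $\mathrm{val}_d(H)\ge\big(2-\frac8{d+2}\big)/T^2$. Moreover, every kernel satisfies*
$$\sup_d\ \mathrm{val}_d(H)\ge\frac{2}{T\int_0^T|H(t,t)|\,dt}.$$

*Proof.* Put
$$u_k=\frac1{k(k+1)},\qquad w_k=\frac{u_k-u_{k+1}}{u_k^2}=\frac{2k(k+1)}{k+2},\qquad S=\sum_{k=1}^dw_k\ge d(d-1).$$
Divide $[0,T]$ into intervals $[t_{k-1},t_k]$ of lengths $h_k=Tw_k/S$. Let $M_k$ be the supremum of $|H(t,\tau)|$ over $t_{k-1}\le\tau\le t\le t_k$. Fix numbers $M_k'>M_k$, and define
$$\ell_k(x)=u_k-\gamma_kx_k,\qquad\gamma_k=\sqrt{\frac{2(u_k-u_{k+1})}{M_k'h_k^2}}.$$
For small $\eta>0$, let
$$f(x)=\max\Big\{\sum_{k=1}^d\theta_k\ell_k(x)-\frac\eta2\|\theta\|^2:\ \theta\ge0,\ \sum_{k=1}^d\theta_k\le1\Big\}.$$
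This function is convex and nonnegative, and it vanishes at $x^*=(u_k/\gamma_k)_k$. The maximizer $\theta(x)$ is Lipschitz in $x$, and $\partial_kf=-\gamma_k\theta_k$. If $\ell_i(x)<\ell_k(x)-\eta$, then $\theta_i(x)=0$, since otherwise moving weight from $i$ to $k$ would increase the objective.

Let $X$ solve (2) with $x_0=0$. We show by induction on $k$ that $\theta_i(X(t))=0$ for $i>k$ and $t<t_k$. The case $k=0$ is empty. If the claim holds for $k-1$, then (2) gives $|X_k|\le M_k\gamma_kh_k^2/2$ on $[t_{k-1},t_k]$. On this interval, for $\eta$ small enough,
$$\ell_k(X(t))\ge u_k-\frac{M_k}{M_k'}(u_k-u_{k+1})>u_{k+1}+\eta.\tag{3}$$
Let $t'\in[t_{k-1},t_k]$ be the largest time before which all $\theta_i(X)$ with $i>k$ vanish. Then $X_i(t')=0$, so $\ell_i(X(t'))=u_i<\ell_k(X(t'))-\eta$. This strict inequality persists near $t'$, which forces $t'=t_k$.

Taking $k=d$ in (3) gives $f(X(T))\ge u_{d+1}$. Also, $\|x^*\|^2=\sum_kM_k'h_k^2/(2w_k)=\frac T{2S}\sum_kM_k'h_k$. Letting $M_k'\downarrow M_k$, we obtain
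$$\mathrm{val}_d(H)\ge\frac{2S}{(d+1)(d+2)}\cdot\frac1{T\sum_kM_kh_k}.$$
The first factor is at least $2-\frac8{d+2}$. If $|H|\le1$, then $\sum_kM_kh_k\le T$. In general, the mesh tends to zero as $d\to\infty$, so this sum tends to $\int_0^T|H(t,t)|\,dt$ by dominated convergence. $\square$

In particular, when the dimension is unrestricted, AGM ODE is optimal among all kernels with unit diagonal, however large they are off the diagonal.

## 4 Improving AGM ODE in fixed dimension

From now on, we translate so that $x^*=0$ and $f(x^*)=0$. We first describe the trajectories on which the usual analysis of AGM ODE loses nothing. We then state an additional inequality that they satisfy in $\mathbb R^d$, and turn it into a better kernel.

### 4.1 Tight trajectories

A *path* is a pair $(x_0,Y)$, where $x_0\in\mathbb R^d$ and $Y:[0,\infty)\to\mathbb R^d$ is locally Lipschitz with $Y(0)=0$. To a path we associate
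$$W(t)=\frac1{t^2}\int_0^t2\tau Y(\tau)\,d\tau,\quad X=x_0-W,\quad Z=x_0-Y,\quad\phi=\|x_0\|^2-\|Z\|^2.\tag{4}$$
Then $t\dot X=2(Z-X)$, and AGM ODE is the equation $\dot Y=\frac t2\nabla f(X)$.

The Lyapunov function $\frac{t^2}2f(X)+\|Z\|^2$ of [14] is constant along AGM ODE exactly when $\langle\nabla f(X),X\rangle=f(X)$. In that case $\phi=\frac{t^2}2f(X)$, and convexity gives $\langle\nabla f(X(s)),X(t)\rangle\le f(X(t))$, with equality at $s=t$.

We record these properties without reference to $f$. For $T\ge2$, the *defect* $D_T$ of a path is the least $D\ge0$ such that, for all $0\le s\le s'\le T$ and $1\le t\le T$,
$$\phi(s)\ge-D,\tag{5a}$$
$$\langle Y(s')-Y(s),X(t)\rangle\le\frac{s'^2-s^2}{2t^2}\phi(t)+D,\tag{5b}$$
$$\Big|\int_1^t\Big(\frac{\phi(\tau)}\tau-\langle\dot Y(\tau),X(\tau)\rangle\Big)d\tau\Big|\le D.\tag{5c}$$
The defect is nondecreasing in $T$ and homogeneous of degree two in $(x_0,Y)$.

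### 4.2 A quadratic inequality in finite dimension

A *form* is a functional
$$Q=\int_0^\infty\Big(a(t)\|Y(t)\|^2+r(t)\langle x_0,Y(t)\rangle+\int_0^tq(t,s)\langle Y(t),Y(s)\rangle\,ds\Big)dt,\tag{6}$$
where $a,r,q$ are bounded measurable functions with bounded support. Its *Brownian value* $\mathcal B(Q)$ is the number obtained from (6) by the substitutions
$$\langle Y(t),Y(s)\rangle\mapsto\min(s,t),\qquad\langle x_0,Y(t)\rangle\mapsto t.\tag{7}$$
These are the inner products suggested by the hard function of Theorem 1, whose pieces have orthogonal gradients. They formally satisfy (5a)–(5c) with $D=0$. The next proposition shows that no mixture of finite-dimensional paths of small defect reproduces them.

**Proposition 2.** *For every $d$, there are numbers $T\ge2$ and $K\ge0$, and a form $Q$ whose coefficients vanish for $t>T$, such that $\mathcal B(Q)>0$ and*
$$Q\le KD_T\qquad\text{for every path in }\mathbb R^d.$$

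The proof is in Appendix A. Informally, (5b) and (7) force $X(t)$ to become nearly orthogonal to the earlier gradients. In finite dimension the supply of new directions runs out, so $X$ is squeezed toward a point. Its energy is conserved and must go into ever faster oscillations. Brownian motion has too little energy at high frequencies to allow this.

### 4.3 From the inequality to a kernel

**Theorem 2.** *For every $d$, $T>0$ and $\eta>0$, there is a kernel on $[0,T]$ with $|H|\le1$, $H(t,t)=1$ and $|H(t,\tau)-\tau^3/t^3|\le\eta$, such that $\mathrm{val}_d(H)<2/T^2$. In particular, $c_d<2$.*

*Proof.* By Proposition 1, one horizon suffices. Take $Q$, $T$ and $K$ from Proposition 2. Below, $\varepsilon>0$ is small, and $C$ and the constants in $O(\cdot)$ depend only on $Q$, $T$ and $K$.

**The dynamics.** Define
$$b(t)=2\int_t^\infty\Big(a(s)+r(s)+\int_s^\infty q(u,s)\,du\Big)ds,$$
$$e(t)=b(t)\dot Y(t)+\Big(\frac{\dot b(t)}2-a(t)\Big)Y(t)-\int_0^tq(t,s)Y(s)\,ds.$$
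The function $b$ is Lipschitz, and $b$ and $e$ vanish after $T$. We have $\langle\dot Y,Z\rangle=\dot\phi/2$ and $\phi=2\langle x_0,Y\rangle-\|Y\|^2$. Integration by parts and comparison with (6) therefore give
$$\int_0^T\langle e,Z\rangle\,dt=Q,\qquad\int_0^Tb\,dt=2\mathcal B(Q).\tag{8}$$
We consider the following perturbation of AGM ODE, with $X$ given by (4) and $g=\nabla f(X)$:
$$\dot Y(t)+\varepsilon e(t)=\frac t2\,g(t).\tag{9}$$

**Its kernel.** We work on $[0,T+1]$ and put $j=(1+\varepsilon b)^{-1/2}$. For a given input $g$, (9) is a linear Volterra equation, with solution $Y(t)=\int_0^tm(t,\tau)\frac\tau2g(\tau)\,d\tau$. Here $m(\cdot,\tau)$ vanishes before $\tau$, equals $j(\tau)^2$ at $\tau$, and solves the homogeneous equation afterwards. By Grönwall's inequality, $m$ is continuous on $\{\tau\le t\}$ and $|\partial_tm|\le C\varepsilon$ there.

Since $\dot X(t)=-2t^{-3}\int_0^tu^2\dot Y(u)\,du$, the system (9) is (2) with
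$$H_\varepsilon(t,\tau)=\frac\tau{t^3}\Big(\tau^2j(\tau)^2+\int_\tau^tu^2\,\partial_um(u,\tau)\,du\Big).$$
As $j$ is $C\varepsilon$-Lipschitz,
$$\frac{H_\varepsilon(t,\tau)}{j(t)j(\tau)}=\frac{\tau^3}{t^3}+O\big(\varepsilon(t-\tau)\big).\tag{10}$$
This ratio lies in $[-1,1]$ for small $\varepsilon$, because $0\le\tau^3/t^3\le1-(t-\tau)/(T+1)$.

Now apply Proposition 1 (a) on $[0,T]$ with $\sigma(t)=\int_0^tj$. The resulting kernel is bounded by one, has unit diagonal, and is within $O(\varepsilon)$ of the AGM kernel. By (8), its horizon is
$$\sigma(T)=T-\varepsilon\mathcal B(Q)+O(\varepsilon^2).\tag{11}$$

**Its value.** By scaling, assume that $\|x_0\|=1$. Put
$$\Phi(t)=\frac{t^2}2f(X(t)),\qquad\delta=\langle g,X\rangle-f(X)\ge0,\qquad\Delta(t)=\int_0^t\frac\tau2\delta(\tau)\,d\tau.$$
Then $\dot\Phi=t\langle g,Z\rangle-t\delta$, so (9) gives
$$\Phi(t)+2\Delta(t)=\phi(t)+2\varepsilon\int_0^t\langle e,Z\rangle\,d\tau.\tag{12}$$
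Let $M=\max_{[0,T]}\|Z\|\ge1$. Then $\|X\|\le M$, and $\|\dot X\|\le4M$ for $t\ge1$. Integrating the term $b\dot Y$ by parts, we get
$$\Big\|\int_s^{s'}e\,d\tau\Big\|\le CM,\qquad\Big|\int_0^t\langle e,Z\rangle\,d\tau\Big|\le CM^2,\qquad\Big|\int_1^{t'}\langle e,X\rangle\,d\tau\Big|\le CM^2\tag{13}$$
for $s,s',t\in[0,T]$ and $t'\in[1,T]$. The left side of (12) is nonnegative, so $M^2\le1+C\varepsilon M^2$. Hence $M\le2$ and
$$\phi=\Phi+2\Delta+O(\varepsilon).\tag{14}$$

We can now bound the defect.

- Condition (5a) holds with $D=C\varepsilon$, by (14).
- For (5b), convexity gives $\langle g(\tau),X(t)\rangle\le f(X(t))+\delta(\tau)$. Multiply by $\tau/2$, integrate over $[s,s']$, and use (9), (13) and (14).
- For (5c), integrate the identity $\frac\tau2\langle g,X\rangle=\Phi/\tau+\frac\tau2\delta$ and use the same three relations.

Together these give $D_T\le C(\Delta(T)+\varepsilon)$. By (8), (12) and Proposition 2,
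$$\Phi(T)\le1-2\Delta(T)+C\varepsilon(\Delta(T)+\varepsilon)\le1+C\varepsilon^2.\tag{15}$$
Thus $\mathrm{val}_d(H_\varepsilon)\le2(1+C\varepsilon^2)/T^2$. With (11), we conclude that
$$\sigma(T)^2\,\mathrm{val}_d(H_\varepsilon)\le2-\frac{4\varepsilon\mathcal B(Q)}T+O(\varepsilon^2)<2.\qquad\square$$

**Remark 1.** *A bound certified by a positive semidefinite PEP kernel [8] holds in every dimension. By Theorem 1, such a bound is at least $2/T^2$ whenever $H(t,t)=1$. The guarantee in Theorem 2 is therefore out of reach of that method, and of any other dimension-free argument.*

## 5 Improving OGM in fixed dimension

A *fixed-step method* forms each query point, and its output, by subtracting from $x_0$ a linear combination of the earlier gradients. The coefficients may depend on $L$, $N$ and $d$, but not on $f$.

**Theorem 3.** *For every $d$, there are $\kappa_d<1$ and $N_d$ with the following property. For each $N\ge N_d$, some fixed-step method with at most $N$ gradient evaluations outputs a point $\hat x$ such that*
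$$f(\hat x)-f(x^*)\le\kappa_d\,\frac{L\|x_0-x^*\|^2}{N^2}$$
*for every $L$-smooth convex $f$ on $\mathbb R^d$ with minimizer $x^*$ and every $x_0$.*

The method drives (9) by a piecewise constant gradient. The grid is chosen so that each gradient moves the point by exactly one step of size $1/L$ during its own interval. Appendix B gives the proof.

## 6 Conclusion

AGM ODE is exactly optimal among normalized H-kernels when the dimension is unrestricted, and it is within $O(1/d)$ of optimal in $\mathbb R^d$. Yet it is not even locally optimal for any fixed $d$, and OGM is not asymptotically optimal among fixed-step methods there.

Our proof of Proposition 2 uses compactness. It gives neither an explicit kernel nor an explicit positive lower bound on $2-c_d$, and the true order of this gap remains open. We also do not know whether the best constant for unrestricted fixed-step methods tends to $1$ as $d\to\infty$. Finally, the correspondence in [8] between function values and gradient norms acts on dimension-free certificates, so it does not decide whether Theorem 2 has a counterpart for the gradient norm.

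## A Proof of Proposition 2

Call a path *normalized* if $\int_1^2\|Y\|^2dt=1$. The form $\int_1^2\|Y\|^2dt$ has Brownian value $3/2$. We will bound it by a form of Brownian value at most $1$, plus a multiple of the defect.

### A.1 Penalties

A *penalty of price $c$* is a nonnegative functional $P$ on paths, homogeneous of degree two, such that $P\le Q+KD_T$ for some $K$, some $T$, and some form $Q$ with $\mathcal B(Q)\le c$.

For $h>0$, we use the moving average
$$Y^h(t)=\frac{1}{(t+h)^2-t^2}\int_t^{t+h}2\tau Y(\tau)\,d\tau.$$
Let $\mathcal P$ be the following countable family. Here $n\ge2$ and $1/h$ are positive integers, and $I$ is $[0,n]$ or $[n,2n]$.

| Penalty | Price |
|---|---|
| $D_n$ | $0$ |
| $A_n=\int_0^n(\lVert Y\rVert^2+\lvert\phi\rvert)\,dt$ | $n^2$ |
| $R_{I,h}=\int_I\lVert Y-Y^h\rVert^2\,dt$ | $nh$ |
| $G_n=\frac1n\int_n^{3n}t\int_0^ne^{-s}\,\lvert\langle Y(s),X(t)\rangle\rvert\,ds\,dt$ | $4$ |

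We verify the prices. Under (7), both $\|Y(t)\|^2$ and $\phi(t)$ become $t$, and (5a) gives $|\phi|\le\phi+2D_n$. This handles $A_n$. The functional $R_{I,h}$ is itself a form. Its Brownian value is its expectation for a standard Brownian motion, which is at most $nh$ by Jensen's inequality.

For $G_n$, let $s\le n\le t\le3n$. By (5b), $\langle Y(s),X(t)\rangle\le\frac{s^2}{2t^2}\phi(t)+D_{3n}$, and the right side is nonnegative by (5a). Hence
$$|\langle Y(s),X(t)\rangle|\le-\langle Y(s),X(t)\rangle+\frac{s^2}{t^2}\phi(t)+2D_{3n}.$$
Under (7), $\langle Y(s),X(t)\rangle$ becomes $s-t^{-2}\int_0^t2\tau\min(s,\tau)\,d\tau\ge0$. The resulting form therefore has Brownian value at most $\frac1n\int_n^{3n}\int_0^ne^{-s}s^2\,ds\,dt\le4$.

### A.2 Limits of tight paths

**Lemma 1.** *Let $\theta=1/100$. There is no sequence of normalized paths in $\mathbb R^d$ along which each $P\in\mathcal P$ tends to a limit $\bar P\in[0,\infty]$, and these limits satisfy:*

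(i) *$\bar D_n=0$, $\bar A_n<\infty$ and $\liminf_{h\to0}\bar R_{[0,n],h}=0$ for every $n$;*

(ii) *$\bar R_{[n,2n],\theta}\le3\theta n$ and $\bar G_n\le12$ for all $n$ in an infinite set $\mathcal N$.*

*Proof.* Suppose that $(x_{0,i},Y_i)$ is such a sequence. Limits in $n$ are taken along $\mathcal N$.

**Step 1: compactness.** Since $\bar A_n<\infty$, we may assume that $Y_i$ converges weakly in every $L^2([0,n];\mathbb R^d)$ to some $Y$. The map $Y\mapsto Y^h$ is a Hilbert–Schmidt operator from $L^2([0,n+1];\mathbb R^d)$ to $L^2([0,n];\mathbb R^d)$, so $Y_i^h$ converges strongly. Therefore
$$\limsup_{i,i'\to\infty}\|Y_i-Y_{i'}\|_{L^2([0,n])}\le2\bar R_{[0,n],h}^{1/2}$$
for every $h$. By (i), $Y_i\to Y$ strongly on bounded intervals. In particular, $\int_1^2\|Y\|^2dt=1$, and $W_i\to W$ locally uniformly on $(0,\infty)$.

The points $x_{0,i}$ may be unbounded. However, the functions $p_i=\langle x_{0,i},Y_i\rangle=(\phi_i+\|Y_i\|^2)/2$ are bounded in $L^1$ on bounded intervals. Passing to a subsequence, they converge vaguely on $(0,\infty)$ to a locally finite measure $p$.

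**Step 2: recovering an initial point.** For a measure $\nu$, write $|\nu|_n=\int_{(0,n)}e^{-s}\,d|\nu|(s)$. We identify functions with measures. Since $\langle Y_i(s),X_i(t)\rangle=p_i(s)-\langle Y_i(s),W_i(t)\rangle$, lower semicontinuity and Fatou's lemma give
$$\frac1n\int_n^{3n}t\,\big|p-\langle Y,W(t)\rangle\big|_n\,dt\le12\qquad(n\in\mathcal N).\tag{16}$$
Let $V$ be the smallest subspace containing $Y(s)$ for almost every $s$, so that $W(t)\in V$. Because $V$ is finite-dimensional, $v\mapsto|\langle Y,v\rangle|_{n_0}$ is a norm on $V$ for some $n_0$.

By (16), there are $t_n\in[n,3n]$ with $|p-\langle Y,W(t_n)\rangle|_n\le6/n$. Thus $W(t_n)$ is a Cauchy sequence, and its limit $w\in V$ satisfies $p=\langle Y,w\rangle$.

Define $X$, $Z$ and $\phi$ by (4) with $x_0=w$. Then $\phi_i\to\phi$ vaguely. By (16) and the equivalence of norms on $V$, there is $B<\infty$ such that
$$\frac1n\int_n^{3n}t\|X(t)\|\,dt\le B\qquad(n\in\mathcal N,\ n\ge n_0).\tag{17}$$

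**Step 3: $Z$ does not become small.** Passing to the limit in (5a) gives $\|Z\|\le\|w\|$ almost everywhere. Hence $\|Y\|\le2\|w\|$, and the normalization forces $\|w\|\ge1/2$.

We also have $\|X\|\le\|w\|$ and $\|\dot X\|\le4\|w\|/t$. The functions $u\mapsto X(nu)$ on $[1,3]$ are thus uniformly Lipschitz, and they tend to zero in $L^1$ by (17). It follows that
$$\max_{[n,3n]}\|X\|\to0.\tag{18}$$

Next, write
$$\langle\dot Y_i,X_i\rangle=\frac d{dt}\big(p_i-\langle Y_i,W_i\rangle\big)+\frac2t\langle Y_i,Y_i-W_i\rangle.$$
By Step 1, every term converges in the sense of distributions. Condition (5c) therefore yields $\frac d{dt}\langle Y,X\rangle-\langle Y,\dot X\rangle=\phi/t$ on $(1,\infty)$. Substituting $Y=w-Z$ turns this into the virial identity
$$t\frac d{dt}\langle Z,X\rangle=3\|Z\|^2-\|w\|^2-2\langle Z,X\rangle.$$
Divide by $t$ and integrate over $[n,2n]$. By (18), $\int_n^{2n}\|Z\|^2\,dt/t\to\frac{\log2}3\|w\|^2$. Consequently,
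$$\liminf_n\frac1n\int_n^{2n}\|Z\|^2\,dt\ge\frac{\log2}{12}>\frac1{20}.\tag{19}$$

**Step 4: the moving average of $Z$ does become small.** Integrate (5b) against continuous, compactly supported probability densities in $s$, $s'$ and $t$, and let $i\to\infty$. Use $\phi\le\|w\|^2$, and then shrink the supports. This shows that, for every $t>1$, the function
$$s\mapsto\langle Y(s),tX(t)\rangle-\frac{s^2\|w\|^2}{2t}\tag{20}$$
is nonincreasing outside a null set.

Let $V_0$ be the span of those $v\in V$ for which $\langle Y(\cdot),v\rangle$ is nonincreasing outside a null set. This subspace has two properties.

- By (20), every finite limit point of $tX(t)$ as $t\to\infty$ lies in $V_0$.
- If $v\in V_0$, then $\langle Z(t),v\rangle$ has an essential limit as $t\to\infty$, because $Z$ is bounded. Its weighted average $\langle X(t),v\rangle$ has the same limit, which is zero by (18). Hence $\langle Z^\theta(t),v\rangle\to0$.

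Fix $M>0$, and call $t$ *good* if both $tX(t)$ and $(t+\theta)X(t+\theta)$ have norm at most $M$. We have
$$Z^\theta(t)=\frac{(t+\theta)^2X(t+\theta)-t^2X(t)}{2t\theta+\theta^2}.$$
By the first property, every limit point of $Z^\theta(t)$ along good times $t\to\infty$ lies in $V_0$. By the second, it is orthogonal to $V_0$. Thus $Z^\theta(t)\to0$ along good times.

By (17), the remaining times in $[n,2n]$ have measure at most $2nB/M$. Since $\|Z^\theta\|\le\|w\|$ and $M$ is arbitrary,
$$\frac1n\int_n^{2n}\|Z^\theta\|^2\,dt\to0.\tag{21}$$

Finally, strong convergence gives $\bar R_{[n,2n],\theta}=\int_n^{2n}\|Z-Z^\theta\|^2dt$. By (19) and (21), this exceeds $n/20$ for large $n\in\mathcal N$. This contradicts (ii), since $3\theta<1/20$. $\square$

### A.3 Separation

Map each normalized path in $\mathbb R^d$ to the vector of its penalties. Let $\mathcal K$ be the closure of the image in the compact metrizable space $[0,\infty]^{\mathcal P}$. We write points of $\mathcal K$ as $(\bar P)_{P\in\mathcal P}$.

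Let $\mathcal S\subset C(\mathcal K)$ be the convex set of finite sums
$$\sum_l\lambda_l\min(\bar P_l,m_l),\qquad\lambda_l,m_l\in[0,\infty),\qquad\sum_l\lambda_l\,\mathrm{price}(P_l)\le1.$$
We claim that some element of $\mathcal S$ exceeds $1$ everywhere on $\mathcal K$.

Suppose not. Then $\mathcal S$ is disjoint from the open convex set $\{u\in C(\mathcal K):u>1\}$. The Hahn–Banach and Riesz theorems give a probability measure $\pi$ on $\mathcal K$ with $\int u\,d\pi\le1$ for all $u\in\mathcal S$. By monotone convergence,
$$\int\bar P\,d\pi\le\mathrm{price}(P)\qquad\text{for every }P\in\mathcal P.$$
With Fatou's lemma, this shows that condition (i) of Lemma 1 holds $\pi$-almost everywhere, and that
$$\int\liminf_{n\to\infty}\Big(\frac{\bar R_{[n,2n],\theta}}{\theta n}+\frac{\bar G_n}4\Big)d\pi\le2.$$
Hence some point of $\mathcal K$ satisfies both (i) and (ii). Every point of $\mathcal K$ is the limit along a sequence of normalized paths, so this contradicts Lemma 1.

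The claim gives $\sum_l\lambda_lP_l\ge1$ on normalized paths. By homogeneity, every path in $\mathbb R^d$ satisfies
$$\int_1^2\|Y\|^2dt\le\sum_l\lambda_lP_l\le Q'+KD_T$$
for some $K$, some $T$, and a form $Q'$ with $\mathcal B(Q')\le1$. Set $Q=\int_1^2\|Y\|^2dt-Q'$, and enlarge $T$ to contain the support of its coefficients. Then $Q\le KD_T$ and $\mathcal B(Q)\ge1/2$. $\square$

## B Proof of Theorem 3

We keep the notation of the proof of Theorem 2. We first fix a small $\varepsilon$ and then take $N$ large.

**The method.** Put $\eta=\sigma(T)^2/(2N^2)$. After multiplying $f$ by $1/(L\eta)$, we may assume that $L=1/\eta$. For $0\le s\le t\le T+1$, (10) gives
$$\frac{(t-s)^2}{10}\le\int_s^t\!\!\int_s^uH_\varepsilon(u,\tau)\,d\tau\,du\le\frac{(\sigma(t)-\sigma(s))^2}2.\tag{22}$$
The lower bound uses $\int_s^u\tau^3u^{-3}\,d\tau\ge(u-s)/4$.

Starting from $t_0=0$, choose $t_k>t_{k-1}$ so that the integral in (22) over $[t_{k-1},t_k]$ equals $\eta$. Stop at the first $n$ with $t_n\ge T$. For large $N$, the lower bound shows that these times exist and that $t_k-t_{k-1}\le\varepsilon$. The upper bound gives $\sigma(t_k)\ge k\sigma(T)/N$, so $n\le N$.

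Drive (9) by an input $g$ that equals $g_k$ on $(t_{k-1},t_k]$. Then
$$x_k:=X(t_k)=y_k-\eta g_k,$$
where $y_k-x_0$ is a fixed linear combination of $g_1,\dots,g_{k-1}$. We choose $g_k=\nabla f(y_k)$ and output $\hat x=x_n$. This is a fixed-step method. When $\varepsilon=0$, it is a close variant of OGM, written in the proximal form of Güler [5].

**The analysis.** Let $\|x_0\|=1$. We use the standard inequality for $(1/\eta)$-smooth convex functions [15],
$$f(y)\ge f(y')+\langle\nabla f(y'),y-y'\rangle+\frac\eta2\|\nabla f(y)-\nabla f(y')\|^2.$$
Put $f_k=f(y_k)-\frac\eta2\|g_k\|^2$ and $\delta_k=\langle g_k,x_k\rangle-f_k$. Applying the inequality to pairs among $y_1,\dots,y_n$ and $x^*=0$ gives
$$f_k\ge0,\qquad\delta_k\ge0,\qquad\langle g_l,x_k\rangle\le f_k+\delta_l.\tag{23}$$
The descent lemma gives $f(x_k)\le f_k$.

On $(t_{k-1},t_k]$, define
$$\delta(t)=\delta_k,\qquad\Phi(t)=\frac{t^2}2\big(\langle g_k,X(t)\rangle-\delta_k\big).$$
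Inside each interval, we have as before $\dot\Phi=t\langle g,Z\rangle-t\delta$ and $\frac t2\langle g,X\rangle=\Phi/t+\frac t2\delta$. At a grid point, $\Phi(t_k)=t_k^2f_k/2\ge0$, and by (23) any jump of $\Phi$ just after $t_k$ is downward. Let $\Delta(t)$ be $\int_0^t\frac\tau2\delta\,d\tau$ plus half the total size of the jumps before $t$. Then (12) and (13) hold on $[0,t_n]$, with $M=\max_{[0,t_n]}\|Z\|$.

On the $k$th interval, (9) reads $\dot Y=\frac t2j^2g_k+O(\varepsilon M)$. Thus $Z(t)$ lies within $O(\varepsilon M)$ of the segment joining $Z(t_{k-1})$ and $Z(t_k)$. Since $\phi$ is concave in $Z$,
$$\phi(t)\ge\min\{\phi(t_{k-1}),\phi(t_k)\}-C\varepsilon M^2.\tag{24}$$
At grid points, (12) gives $\phi\ge-C\varepsilon M^2$. By (24), the same holds at all times. Hence $M\le2$, and (14) holds.

Conditions (5a) and (5c) now hold with $D=C(\Delta(t_n)+\varepsilon)$, as in the proof of Theorem 2. That argument, with (23) in place of convexity, also proves (5b) when $t\ge1/2$ is a grid point. For any other $t\in[1,T]$, compare with the adjacent grid point at which $\phi$ is smaller. This changes $X(t)$ and $t^{-2}$ by $O(\varepsilon)$, and (24) controls $\phi$. Therefore $D_T\le C(\Delta(t_n)+\varepsilon)$.

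Since $e$ vanishes after $T$, the argument for (15) gives $\Phi(t_n)\le1+C\varepsilon^2$. Using $t_n\ge T$ and $L=2N^2/\sigma(T)^2$, we obtain
$$f(\hat x)\le f_n\le\frac{2(1+C\varepsilon^2)}{T^2}=\kappa_d\frac L{N^2},\qquad\kappa_d=\frac{\sigma(T)^2}{T^2}(1+C\varepsilon^2).$$
The constant $C$ does not depend on $\varepsilon$ or $N$. By (11), $\kappa_d<1$ for small $\varepsilon$. $\square$
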